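\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{A sharp threshold for the number of polynomial control variates in Monte Carlo integration on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integral over an interval is estimated from $n$ independent uniform points, with the Legendre polynomials of degree at most $m$ as control variates fitted by ordinary least squares. The range of validity of the central limit theorem is determined for sequences of integrands whose standardized regression errors are bounded in $L^p$, where $2<p\le\infty$. The threshold is $m^2=(1-2/p)\,n\log n$. If $m^2$ stays below it by a constant factor, the integration error is asymptotically normal with the oracle variance, although the smallest eigenvalue of the empirical Gram matrix may be polynomially small. If $m^2$ exceeds it by a constant factor, every linear rule on the same points that is exact in degree $m$ loses a power of $n$ on some such sequence of integrands, and the least squares confidence interval can have coverage tending to zero. For a fixed integrand, the critical value of $m^2/(n\log n)$ is $1/2$ for the exponential function and $1$ for a step function. It is at most $1$ for every nonpolynomial integrand whose regression errors have a polynomially small share of their variance near the endpoints.
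\end{abstract}

\section{Introduction}

An integration rule that is exact on a linear space of functions makes errors only on the part of the integrand outside that space. The method of control variates produces such a rule from a Monte Carlo sample: the integrand is regressed on functions with known integrals, and the fitted function is integrated \cite{GS}. A larger space leaves a smaller regression error, but makes the regression harder to carry out with the same sample. How large the space may be is therefore a basic question about the method.

Portier and Segers \cite{PS} studied this ordinary least squares Monte Carlo (OLSMC) estimator with $n$ points and a growing number $m$ of control variates. Under a leverage condition and a Lindeberg condition, they proved that its error is asymptotically normal with standard deviation $\sigma_n/\sqrt n$, where $\sigma_n^2$ is the variance of the regression error. This is the accuracy of an oracle that knows the best regression coefficients. For the Legendre polynomials and the uniform distribution, their leverage condition reads $m=o(n^{1/3})$. When the standardized regression errors have bounded fourth moments, their Remark~1 relaxes it to $m^2\log m=o(n)$. They mention the Runge phenomenon as a reason why $m$ cannot be taken too large, but do not locate the point where the method fails.

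The later results of which we are aware also require the empirical Gram matrix of the control variates to be well conditioned. The standard guarantee for this asks that $n$ exceed a multiple of $m^2\log m$ in the Legendre case \cite{CDL}. The same restriction appears in the concentration inequality of Leluc, Portier and Segers \cite[Theorem~1]{LPS} and in the theory of series regression \cite{BCCK}. Work on randomized least squares quadrature \cite{BNT,MN,Na} also rests on a well-conditioned Gram matrix, and reaches higher degrees by changing the sampling distribution.

Negative results concern stability. A polynomial of degree $m$ bounded by one on $n$ equally spaced points can be exponentially large in $m^2/n$ \cite{CR,Ra07}; see \cite{APS} for other grids. Quadrature with nonnegative weights on equally spaced points needs a number of points of order $m^2$ \cite{Wi}. For random points, Xu and Zhang \cite{XZ} show that a quadratic sample size is necessary, up to a logarithmic factor, for the least squares fit to be well conditioned. These results do not decide whether the \emph{integral} of the fit is accurate. An unstable fit is large only on two very short intervals, which may contribute little to the integral.

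We show that the central limit theorem outlasts the stability of the Gram matrix, and we find where it ends. Under the Lyapunov condition of \cite[Remark~3]{PS} with exponent $p\in(2,\infty]$, the threshold is
\[
 m^2=(1-2/p)\,n\log n .
\]
If $m^2$ stays below this value by a constant factor, the OLSMC estimator is equivalent to the oracle. If $m^2$ exceeds it by a constant factor, there are integrands satisfying the same condition for which the error is larger than that of the oracle by a power of $n$. The lower bound applies to every linear rule on the sample that integrates the constants and the control variates exactly.

As in \cite{PS}, the integrand in these statements may depend on $n$. We also prove a lower bound for fixed integrands. Suppose that the integrand is not a polynomial and that a polynomially small share of the variance of its regression error lies near the endpoints. Then, for each $\kappa>1$, the oracle rate fails along some sequence of degrees with $m^2\sim\kappa\,n\log n$. A step function shows that the constant $1$ cannot be lowered.

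Section~\ref{sec:method} describes the estimator. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:examples} applies them to two integrands. Section~\ref{sec:conclusion} lists some open questions. The proofs are collected in Section~\ref{sec:proofs}.

\section{Polynomial control variates and exact rules}
\label{sec:method}

\subsection{Ordinary least squares estimator}

Let $P$ be the uniform distribution on $S=[-1,1]$ and let $\|\cdot\|_p$ be the norm of $L^p(P)$. Let $X_1,\dots,X_n$ be independent with law $P$ and empirical distribution $P_n$. The space $V_m$ of polynomials of degree at most $m$ has the orthonormal basis $\varphi_j=(2j+1)^{1/2}L_j$, $0\le j\le m$, where $L_j$ is the Legendre polynomial. The control variates are $\varphi_1,\dots,\varphi_m$.

For $f\in L^2(P)$ and $m<n$, let $\hat f_m$ be the almost surely unique minimizer of $P_n\{(f-g)^2\}$ over $g\in V_m$. The OLSMC estimator of $P(f)$ and the associated variance estimator are
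\[
 \hat\mu_{n,m}=P(\hat f_m),\qquad \hat\sigma_{n,m}^2=P_n\{(f-\hat f_m)^2\}.
\]
The usual confidence interval is $\hat\mu_{n,m}\pm z\,\hat\sigma_{n,m}/\sqrt n$, with $z$ a fixed normal quantile.

\subsection{Exact linear rules}

A \emph{linear rule} has the form $\sum_{i=1}^n w_{n,i}f(X_i)$, where the weights are measurable functions of the sample and do not depend on $f$. It is \emph{exact in degree $m$} if, almost surely, it returns $P(g)$ for all $g\in V_m$. The OLSMC estimator is such a rule. So is any weighted least squares version of it, and so is interpolatory quadrature on $m+1$ points selected from the sample.

\section{Threshold for the central limit theorem}
\label{sec:main}

\subsection{Set-up}

Let $m_n\to\infty$ with $m_n<n$, and let $f_n\in L^2(P)$ have integral $\mu_n$. The regression error $\eps_n$ is $f_n$ minus its orthogonal projection on $V_{m_n}$. We assume that $\sigma_n=\|\eps_n\|_2>0$, and write $\hat\mu_n$ and $\hat\sigma_n$ for the estimators based on $f_n$ and $m_n$.

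\begin{condition}[Degree]\label{cond:degree}
We have $m_n^2/(n\log n)\to\kappa\in[0,\infty)$.
\end{condition}

\begin{condition}[Lyapunov, with exponent $2<p\le\infty$]\label{cond:lyap}
We have $\|\eps_n\|_p=O(\sigma_n)$.
\end{condition}

Condition~\ref{cond:lyap} implies the Lindeberg condition
\begin{equation}\label{eq:lind}
 P[\eps_n^2\,\1\{|\eps_n|>\delta\sigma_n\sqrt n\}]=o(\sigma_n^2)\qquad\text{for every }\delta>0.
\end{equation}
An event holds \emph{with high probability} if its probability tends to one. The notation $Z_n\ge n^{c-\op(1)}$ means that, for every $\eta>0$, we have $Z_n\ge n^{c-\eta}$ with high probability. Upper bounds are read in the same way.

\subsection{Boundary share}

A polynomial of degree $m$ resolves distances of order $m^{-2}$ at the endpoints. The fraction of the error variance found at that scale is measured by the \emph{boundary share}
\begin{equation}\label{eq:share}
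 b_n=\frac1{\sigma_n^2}\int_S\frac{\eps_n(x)^2}{(1+m_n\sqrt{1-x^2})^3}\,P(\mathrm dx)\in(0,1].
\end{equation}
For $r\ge1$, the $r$th power of the weight in \eqref{eq:share} has integral $O(m_n^{-2})$. By H\"older's inequality, Condition~\ref{cond:lyap} thus gives
\begin{equation}\label{eq:holder}
 b_n=O(m_n^{-2+4/p}).
\end{equation}

\subsection{Main results}

The first theorem compares the estimator with the oracle, whose error is $P_n(\eps_n)$. It needs no moments beyond the second.

\begin{theorem}[Expansion]\label{thm:expansion}
Under Condition~\ref{cond:degree}, we have for every $\eta>0$
\begin{align}
 \frac{\sqrt n}{\sigma_n}(\hat\mu_n-\mu_n)&=\frac{\sqrt n}{\sigma_n}P_n(\eps_n)+\op(1)+\Op\bigl\{n^{\kappa/2+\eta}(m_n^2b_n/n)^{1/2}\bigr\},\label{eq:exp-mu}\\
 \hat\sigma_n^2/\sigma_n^2&=P_n(\eps_n^2)/\sigma_n^2+\op(1)+\Op(n^{\eta}m_n^2b_n/n).\label{eq:exp-sigma}
\end{align}
\end{theorem}

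\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that Condition~\ref{cond:lyap} holds with exponent $p$ and that
\[
 \limsup_{n\to\infty}\frac{m_n^2}{n\log n}<1-\frac2p .
\]
Then $\hat\sigma_n/\sigma_n\to1$ in probability and
\begin{equation}\label{eq:clt}
 \frac{\sqrt n}{\sigma_n}(\hat\mu_n-\mu_n)\dto\mathcal N(0,1).
\end{equation}
\end{theorem}

The constant in Theorem~\ref{thm:clt} is the best possible, and not only for least squares.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2<p\le\infty$ and suppose that, for some finite $\kappa$,
\[
 \liminf_{n\to\infty}\frac{m_n^2}{n\log n}\ge\kappa>1-\frac2p .
\]
For every sequence of linear rules exact in degree $m_n$, there are nonrandom integrands $f_n$ with $\|\eps_n\|_p\le9\sigma_n$ such that
\begin{equation}\label{eq:lower}
 \frac{\sqrt n}{\sigma_n}\Bigl|\sum_{i=1}^nw_{n,i}f_n(X_i)-\mu_n\Bigr|\ge n^{(\kappa-1+2/p)/2-\op(1)}.
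\end{equation}
If the rule is the OLSMC estimator, the coverage probability of the usual confidence interval tends to zero for these integrands.
\end{theorem}

Under Condition~\ref{cond:degree}, the exponent in \eqref{eq:lower} matches the upper bound given by \eqref{eq:holder} and \eqref{eq:exp-mu}.

Now fix an integrand $f\in L^2(P)$ that is not almost everywhere equal to a polynomial. Write $\sigma(m)$ and $b(m)$ for the standard deviation and the boundary share of its regression error in degree $m$, and put $a(m)=P(f\varphi_m)$. Define the \emph{critical value} $\kappa(f)$ as the supremum of all $c\ge0$ such that \eqref{eq:clt} holds for every sequence $m_n\to\infty$ with $\limsup m_n^2/(n\log n)\le c$. If there is no such $c$, put $\kappa(f)=0$.

\begin{theorem}[Fixed integrands]\label{thm:fixed}
Suppose that $b(m)=O(m^{-\delta})$ for some $\delta>0$.
\begin{enumerate}
\item[(i)] If Condition~\ref{cond:degree} holds with $\kappa>0$ and $|a(m_n)|\ge\sigma(m_n)\,m_n^{-1/2-o(1)}$, then
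\[
 |\hat\mu_{n,m_n}-\hat\mu_{n,m_n-1}|\ge|a(m_n)|\,n^{\kappa/2-3/4-\op(1)}.
\]
\item[(ii)] For every $\kappa>1$, there are degrees satisfying Condition~\ref{cond:degree} for which $\sqrt n(\hat\mu_n-P(f))/\sigma_n$ is not bounded in probability. In particular, $\kappa(f)\le1$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\begin{remark}[The Gram matrix]\label{rem:gram}
Under Condition~\ref{cond:degree} with $\kappa>0$, the smallest eigenvalue of $(P_n(\varphi_j\varphi_k))_{j,k=0}^{m_n}$ is at most $n^{-\kappa+\op(1)}$; see Section~\ref{ss:lower}. Theorem~\ref{thm:clt} therefore covers degrees for which this matrix is far from the identity. The eigenvalue does not by itself determine the threshold, which also depends on $p$.
\end{remark}

\begin{remark}[The variance estimator gives no warning]
The factor $n^{\kappa/2}$ in \eqref{eq:exp-mu} has no counterpart in \eqref{eq:exp-sigma}. Under Conditions~\ref{cond:degree} and~\ref{cond:lyap}, we have $\hat\sigma_n/\sigma_n\to1$ in probability for every finite $\kappa$. Beyond the threshold, the reported standard error is still that of the oracle.
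\end{remark}

\begin{remark}[Origin of the constant]
Informally, a polynomial of size one on the sample can have size $n^{\kappa/2}$ on a boundary layer of length about $1/n$. An error of unit $L^p$ norm can have size $n^{1/p}$ there. The layer then contributes $n^{\kappa/2+1/p-1}$ to the integral of the fit, and this equals $n^{-1/2}$ when $\kappa=1-2/p$. The main work is to show that the rest of the interval does not feed a larger error into the layer, and that the oscillations of the fit do not cancel in the integral.
\end{remark}

\section{Examples}
\label{sec:examples}

In both examples we use the function $s(x)=\sqrt{1-x^2}+1/m$, for which $P(s^{-4})=O(m^2)$, and the bounds of Lemma~\ref{lem:legendre} below. We also use that, under \eqref{eq:lind}, the oracle term in \eqref{eq:exp-mu} is asymptotically standard normal.

\begin{example}[Step function]
Let $f=\1_{[u,1]}$ with $|u|<1$. The function $\varphi_j$ has the primitive
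\[
 -\frac{(2j+1)^{1/2}(1-x^2)L_j'(x)}{j(j+1)},
\]
which is $O(1/j)$ uniformly. Darboux's formula \cite[Theorem~8.21.8]{Sz} gives $ja(j)=c_u\sin\{(j+1/2)\arccos u-\pi/4\}+o(1)$ with $c_u\neq0$. Hence $\sigma(m)^2$ is of exact order $1/m$.

With $K$ the kernel of the projection on $V_m$, the regression error at $x$ is $\int K(x,z)\{f(x)-f(z)\}P(\mathrm dz)$. The Christoffel--Darboux formula and an integration by parts bound it by a multiple of $m^{-1}s(x)^{-1/2}/|x-u|$. In a fixed neighbourhood of $u$, it is $O(\log n)$ by Lemma~\ref{lem:legendre}. It follows that $b(m)=O(m^{-2})$. Under Condition~\ref{cond:degree}, it also follows that $\|\eps_n\|_\infty/\sigma_n=o(\sqrt n)$, which implies \eqref{eq:lind}. Theorem~\ref{thm:expansion} gives \eqref{eq:clt} for $\kappa<1$, and Theorem~\ref{thm:fixed} then shows that $\kappa(f)=1$.
\end{example}

\begin{example}[Exponential function]
Let $f(x)=e^x$. By Rodrigues' formula, $P(fL_j)=P\{e^x(1-x^2)^j\}/(2^jj!)$, so that $0<a(j+1)/a(j)=O(1/j)$. Consequently $\sigma(m)\sim a(m+1)$, and the regression error is bounded by a multiple of $\sigma(m)s^{-1/2}$. This gives $b(m)=O(1/m)$ and, under Condition~\ref{cond:degree}, also \eqref{eq:lind}. Theorem~\ref{thm:expansion} yields \eqref{eq:clt} for $\kappa<1/2$.

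Let $\kappa>1/2$. Theorem~\ref{thm:fixed}(i) in degree $m_n+1$ shows that $|\hat\mu_{n,m_n+1}-\hat\mu_{n,m_n}|\ge\sigma(m_n)n^{\kappa/2-3/4-\op(1)}$. By Theorem~\ref{thm:expansion}, the error of $\hat\mu_{n,m_n+1}$ is negligible in comparison, because $\sigma(m+1)=O\{\sigma(m)/m\}$. Together with the upper bound in degree $m_n$, this gives
\[
 \frac{\sqrt n}{\sigma_n}|\hat\mu_n-P(f)|=n^{\kappa/2-1/4+\op(1)}.
\]
Thus $\kappa(f)=1/2$. The absolute error remains very small, but the coverage of the confidence interval tends to zero along \emph{every} sequence satisfying Condition~\ref{cond:degree} with $\kappa>1/2$. The smooth integrand has the lower critical value of the two, since a larger share of its regression error lies near the endpoints.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

For Legendre control variates under a Lyapunov condition, the central limit theorem of \cite{PS} extends up to $m^2=(1-2/p)\,n\log n$. To keep the oracle rate beyond that point for all such integrands, a method must give up linearity, exactness, or independent uniform sampling. Several questions remain.

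\paragraph{The critical case.} Our estimates are accurate up to factors $n^{o(1)}$. They do not cover $m^2\sim(1-2/p)\,n\log n$, where the fluctuations of the sample near the endpoints should matter.

\paragraph{Endpoint singularities.} Theorem~\ref{thm:fixed} excludes integrands whose boundary share does not decay polynomially. Their behaviour for $m$ of order $\sqrt n$ and beyond needs a separate analysis.

\paragraph{Several variables.} The constant comes from one-dimensional potential theory. We do not know its analogue for polynomial control variates on a cube.

\section{Proofs}
\label{sec:proofs}

Write $\ell=\log n$, $m=m_n$ and $V=V_m$, and drop the index from $\eps_n$, $\sigma_n$ and $b_n$. Put $|g|_n=\max_i|g(X_i)|$, so that $|g|_n^2\le nP_n(g^2)$. The symbol $\lesssim$ denotes an inequality up to a factor independent of $n$, for large $n$. In exponents, $C$ is an absolute constant that may change from line to line. All arguments apply equally along subsequences.

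Points of $S$ are written $x=\cos\theta$ and $z=\cos\vartheta$, with angles in $[0,\pi]$. We have
\begin{equation}\label{eq:cos}
 |x-z|=2\Bigl|\sin\frac{\theta-\vartheta}2\sin\frac{\theta+\vartheta}2\Bigr|\gtrsim|\theta-\vartheta|\,(\sin\theta+\sin\vartheta+|\theta-\vartheta|).
\end{equation}

\subsection{Polynomials bounded on the sample}

The measure $\lambda$ in the next proof is the constrained equilibrium measure that Rakhmanov used for equally spaced points \cite{Ra96,Ra07}. The device of replacing the outer zeros of a Chebyshev polynomial by sample points appears in \cite{APS}.

\begin{lemma}\label{lem:extra}
Let $k=k_n$ satisfy $k^2/(n\ell)\to\kappa\in(0,\infty)$. With high probability, the following hold.
\begin{enumerate}
\item[(a)] Every $g\in V_{k-1}$ satisfies $\|g\|_\infty\le n^{\kappa/2+o(1)}|g|_n$, and $|g(x)|\le n^{o(1)}|g|_n$ whenever $\sin\theta\ge k/n$.
\item[(b)] Some $\omega\in V_k$ satisfies $|\omega|_n\le1$ and $\omega(1)\ge n^{\kappa/2-o(1)}$.
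\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a target distribution for $k$ nodes.} Put $\alpha=k/n$. Let $\lambda_r$ be the arcsine law on $[-\sqrt{1-r^2},\sqrt{1-r^2}]$ and let $\lambda=n\int_0^\alpha\lambda_r\diff r$, a measure of mass $k$. The formula for the potential of the arcsine law gives, for a constant $c_n$,
\[
 \int\log|x-z|\,\lambda(\mathrm dz)=c_n+U(x),\qquad
 U(x)=n\int_0^\alpha\operatorname{arcosh}\max\Bigl(1,\frac{|x|}{\sqrt{1-r^2}}\Bigr)\diff r .
\]
Here $U=0$ if $\sin\theta\ge\alpha$, and $0\le U\le U(1)=n\int_0^\alpha\operatorname{artanh}r\diff r=(\kappa/2+o(1))\ell$ on $S$.

Use the coordinate $y=k\theta$, and put $v(y)=\sin(y/k)/\alpha$. In this coordinate $nP$ has density $v/2$, and the $\lambda$-mass $F(y)$ of $[0,y]$ has derivative
\[
 F'=(v/\pi)\arcsin\min(1,1/v)\le1/2 .
\]
We describe the half $[0,k\pi/2]$; the other half is treated symmetrically. On it, $v$ is of order $y/\ell$. Define $y_*\sim\kappa\ell$ by $v(y_*)=1$. On $[0,y_*]$ we have $F'=v/2$. Beyond $y_*$ we have
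\[
 F'\ge1/\pi,\qquad F'=1/\pi+O(\ell^2/y^2),\qquad v/2-F'\ge\sqrt{v^2-1}/\pi .
\]
Since $F(k\pi/2)=k/2$, we also have $F(y)=y/\pi+O(\ell^2/y)$ there.

\emph{Step 2: choice of the nodes.} Let $D=\ell^{2/3}$, $J=\lceil\ell^4\rceil$ and $Y=\pi J$. Cut $(y_*,Y]$ into cells of length between $D$ and $2D$. Call $\pi(j-1/2)$, $1\le j\le k$, the Chebyshev points. With high probability:
\begin{enumerate}
\item[(1)] for all $y\le y_*$, the number of sample points in $[0,y]$ is within $D/10$ of $F(y)$;
\item[(2)] each cell $I$ contains at least $\lambda(I)+1$ sample points, and the last one at least $2D$;
\item[(3)] the sample points in $[0,2Y]$ are at distance at least $\ell^{-11}$ from each other and from $0$;
\item[(4)] every Chebyshev point in $[Y,k\pi/2]$ is within $1/\ell$ of a sample point.
\end{enumerate}
For (1), apply Chernoff's bound at $O(\ell)$ values of $y$ spaced at most one apart. Each failure probability is at most $2\exp(-c\ell^{1/3})$. For (2), the mean count $nP(I)$ is at least $D/2$. On the upper half of $I$ we have $\sqrt{v^2-1}\gtrsim v\sqrt{D/\ell}$, so that $nP(I)-\lambda(I)\gtrsim\ell^{-1/6}nP(I)$. Chernoff's bound again gives $\exp(-c\ell^{1/3})$, for each of $O(\ell^4)$ cells. The last cell has mean count of order $D\ell^3$. For (3), the expected number of violations is $O\{Y(Y/\ell)^2\ell^{-11}\}=o(1)$. For (4), each of the at most $k$ failure probabilities is at most $\exp(-c\ell^2)$.

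Take as nodes all sample points in $[0,y_*]$. In each cell $(y',y'']$ but the last, take $\lfloor F(y'')\rfloor-\lfloor F(y')\rfloor$ sample points. In the last cell, take as many as are needed to bring the total to $J$. This number lies between $0$ and $2D$, because $F(Y)=J+o(1)$ and the cell has $\lambda$-mass between $D/\pi$ and $D$. Finally, take one sample point within $1/\ell$ of each Chebyshev point in $[Y,k\pi-Y]$. The two halves together supply $k$ distinct nodes $y_j=k\theta_j$. Put $x_j=\cos\theta_j$ and $\omega_0(x)=\prod_j(x-x_j)$.

\emph{Step 3: size of $\omega_0$.} Let $N$ and $N_0$ be the counting functions of the nodes and of the Chebyshev points, and put $R(y)=N(y)-F(y)-N_0(y)+y/\pi$. Then $R(0)=R(k\pi)=0$. Within distance $Y$ of an endpoint we have $|R|\lesssim D$. Elsewhere, the integral of $|R|$ over any unit interval is $O(1/\ell)$. Extend $R$ to an odd function of period $2k\pi$, and let $G(y)=\log|\sin(y/2k)|$. The monic Chebyshev polynomial is $2^{1-k}\cos y$, and $\lambda_0$ has potential $-\log2$ on $S$. By the identity in \eqref{eq:cos},
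\[
 \log|\omega_0(x)|-c_n-U(x)-\log|2\cos y|=\int_{-k\pi}^{k\pi}G(y-y')\diff R(y').
\]

Split $G$ into $G_1=\max\{G,G(1)\}$ and $G-G_1$. Since $|G_1'(y)|\le1/\max(1,|y|)$ for $|y|\le k\pi$, integration by parts shows that $G_1$ contributes $O(D\log\ell)$. Within one period, $G-G_1$ equals $\log|y|+O(1)$ for $|y|\le1$ and vanishes elsewhere. Its integral against the bounded densities of $F$ and $y/\pi$ is $O(1)$. Its integral against $\mathrm dN_0$ is $\log|\cos y|+O(1)$. At most $O(D)$ nodes or reflected nodes lie within distance one of $y$, and by (3) all but the nearest are at distance at least $\ell^{-11}/2$. With $d(y)=\min(1,\min_j|y-y_j|)$, we obtain, uniformly on $S$,
\begin{equation}\label{eq:omega}
 |\omega_0(x)|=d(y)\exp\{c_n+U(x)+O(D\log\ell)\}.
\end{equation}

\emph{Step 4: conclusion.} Note that $D\log\ell=o(\ell)$. The polynomial $\omega_0$ vanishes at every sample point where $U>0$, and $d(0)\ge\ell^{-11}$. A multiple of $\omega_0$ thus satisfies (b). Letting $y\to y_j$ in \eqref{eq:omega} gives $|\omega_0'(x_j)|\sin\theta_j/k\ge e^{c_n}n^{-o(1)}$. By \eqref{eq:cos}, the Lagrange polynomials satisfy
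\[
 \Bigl|\frac{\omega_0(x)}{\omega_0'(x_j)(x-x_j)}\Bigr|\le\frac{n^{o(1)}e^{U(x)}}{\max(1,|y-y_j|)} .
\]
The reciprocals of the denominators on the right sum to $O(D\ell)$. Interpolating $g$ at the nodes proves (a).
\end{proof}

From now on, assume Condition~\ref{cond:degree} and fix $\eta\in(0,1/10)$. Apply Lemma~\ref{lem:extra}(a) with $k^2\sim(\kappa+\eta)n\ell$. With high probability, all $g\in V$ satisfy
\begin{equation}\label{eq:extra}
 \|g\|_\infty\le n^{\kappa/2+\eta}|g|_n,\qquad |g(x)|\le n^\eta|g|_n\quad\text{if }\sin\theta\ge\ell/\sqrt n .
\end{equation}

\subsection{A regression with the boundary layer integrated exactly}

Let $K(x,z)=\sum_{j=0}^m\varphi_j(x)\varphi_j(z)$ and $q(x)=K(x,x)$, so that $q-1$ is the leverage function of \cite{PS}. Put
\[
 s(x)=\sin\theta+\frac1m,\qquad M(x,z)=\frac{\{s(x)s(z)\}^{-1/2}}{|\theta-\vartheta|+1/m},\qquad \tau^2=m^2\sigma^2b=\frac{P(\eps^2s^{-3})}m .
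\]

\begin{lemma}\label{lem:legendre}
We have $|\varphi_j|\lesssim s^{-1/2}$ for $j\le m+1$, $|K|\lesssim M$, and $q+(1-x^2)|q'|\lesssim m/s$. Moreover,
\begin{align*}
 \int M(x,z)M(z,x')P(\mathrm dz)&\lesssim\ell M(x,x'),& M(x,z)M(z,x')&\lesssim\frac m{s(z)}M(x,x'),\\
 \int M(x,z)s(z)^{-1/2}P(\mathrm dz)&\lesssim\ell s(x)^{-1/2},&\int M(x,z)^2P(\mathrm dz)&\lesssim\frac m{s(x)}.
\end{align*}
\end{lemma}

\begin{proof}
By \cite[Theorem~7.32.2]{Sz}, $|L_j|\lesssim\min\{1,(j\sin\theta)^{-1/2}\}$ and $(1-x^2)|L_j'|\lesssim(j\sin\theta)^{1/2}$. This gives the bound on $\varphi_j$, and hence the bound on $K$ when $|\theta-\vartheta|\le1/m$. In the other case, combine \eqref{eq:cos} with the Christoffel--Darboux formula in the form
\[
 K(x,z)=(m+1)L_m(x)L_m(z)-\frac{(1-x^2)L_m'(x)L_m(z)-(1-z^2)L_m'(z)L_m(x)}{x-z}.
\]
From $q=(m+1)(L_{m+1}'L_m-L_m'L_{m+1})$ and Legendre's equation we get $\{(1-x^2)q\}'=-2(m+1)^2L_mL_{m+1}$, which yields the bound on $q'$.

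For the inequalities on $M$, note that $P(\mathrm dz)\le s(z)\diff\vartheta$. The function $h(t)=(|t|+1/m)^{-1}$ satisfies $h\le m$, $\int_{-\pi}^\pi h\lesssim\ell$, $\int_{-\pi}^\pi h^2\lesssim m$, and $h(t)h(t')\le h(t+t')\{h(t)+h(t')\}$. The four bounds follow.
\end{proof}

Let $E_j=\{x:\sin\theta<n^{j\eta-1/2}\}$, so that $P(E_j)$ is of order $n^{2j\eta-1}$. Define the boundary layer by
\[
 E=\emptyset\quad\text{if }m^2\le n^{1-\eta},\qquad E=E_1\quad\text{otherwise}.
\]
By passing to subsequences, we may treat the two cases separately. Put $B=S\setminus E$ and $\rho=n^{-\eta/4}$. In both cases, for large $n$,
\begin{equation}\label{eq:bulk}
 m/s\le n\rho^3\quad\text{on }B .
\end{equation}
Define signed measures and a positive measure by
\[
 \delta_i(g)=n^{-1}\{(g\1_B)(X_i)-P(g\1_B)\},\qquad\Delta=\sum_{i=1}^n\delta_i,\qquad\nu=P+\Delta .
\]
Thus $\nu$ agrees with $P$ on $E$ and with $P_n$ on $B$. When $\nu$ induces an inner product on $V$, let $K_\nu$ be its reproducing kernel. For $g\in V$, let $g^*=\int K_\nu(\cdot,z)g(z)P(\mathrm dz)$. This is the element of $V$ with $\nu(g^*u)=P(gu)$ for all $u\in V$.

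\begin{lemma}\label{lem:kernel}
On an event $\Omega$ of probability at least $1-e^{-c\ell^2}$, we have $\nu(g^2)\ge P(g^2)/2$ for all $g\in V$, and
\[
 |K_\nu-K|\lesssim(\rho/\ell)M,\qquad|\varphi_0^*-1|\lesssim\ell^2\{m/(ns)\}^{1/2}\lesssim\ell^3 .
\]
The same holds if one or two summands are deleted from $\Delta$, on an event determined by the remaining sample points.
\end{lemma}

\begin{proof}
Let $A$ be the symmetric operator on $V\subset L^2(P)$ with kernel $A(x,x')=\Delta\{K(x,\cdot)K(\cdot,x')\}$. Then $\nu(gu)=P\{u\,(I+A)g\}$. By Lemma~\ref{lem:legendre} and \eqref{eq:bulk}, the variable $K(x,X_1)K(X_1,x')\1_B(X_1)/M(x,x')$ is $O(n\rho^3)$ and has first absolute moment $O(\ell)$. By Bernstein's inequality, $|A(x,x')|\le(\rho/\ell)M(x,x')$ except with probability $2\exp\{-c/(\rho\ell^3)\}$.

Similarly, $K(x,X_1)\1_B(X_1)\{s(x)/m\}^{1/2}$ is $O(\sqrt{n\rho^3})$ and has bounded variance. Hence $A\varphi_0(x)=\Delta\{K(x,\cdot)\}$ is at most $\ell\{m/(ns(x))\}^{1/2}$ in absolute value, except with probability $2e^{-c\ell^2}$.

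By Markov's inequality for polynomials, both random functions have Lipschitz constants bounded by a fixed power of $n$. A union bound over a grid of polynomial size therefore makes both estimates uniform, at the cost of a constant factor. Let $\Omega$ be the resulting event. On it, Lemma~\ref{lem:legendre} bounds the kernel of $A^j$ by $(c'\rho)^jM/\ell$ for all $j\ge1$. So $A$ has spectral radius $O(\rho)$, and the Neumann series for $(I+A)^{-1}$ gives the bound on $K_\nu$. The last bound follows from $\varphi_0^*-1=-\int K_\nu(\cdot,z)A\varphi_0(z)P(\mathrm dz)$. Deleting summands does not affect any of these estimates.
\end{proof}

On $\Omega$, let $\psi\in V$ be the projection of $\eps$ on $V$ in $L^2(\nu)$. As $\eps$ is orthogonal to $V$ under $P$,
\begin{equation}\label{eq:normal}
 \nu(\psi g)=\Delta(\eps g),\qquad P(\psi g)=\Delta(\eps g^*),\qquad g\in V .
\end{equation}
The next lemma is a leave-one-out argument of Efron--Stein type. Its term involving $q$ is the leverage bias familiar from regression adjustment \cite{LD}.

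\begin{lemma}\label{lem:loo}
Let $(g,\bar g)$ be one of the pairs $(1,1)$, $(\varphi_m,s^{-1/2})$ or $(K(x_0,\cdot),M(x_0,\cdot))$. Then, uniformly in $x_0$,
\begin{equation}\label{eq:loo}
 \expec\bigl[\1_\Omega\,|P(\psi g)-\Delta(\eps g)+n^{-1}P_n(\eps qg\1_B)|\bigr]\lesssim\rho\ell n^{-1/2}\|\eps\bar g\|_2 .
\end{equation}
In addition, $\expec[\1_\Omega|P(\psi g)|]\lesssim\ell n^{-1/2}\|\eps\bar g\|_2$.
\end{lemma}

\begin{proof}
For each pair, Lemmas~\ref{lem:legendre} and~\ref{lem:kernel} and \eqref{eq:bulk} give, on $\Omega$ and for $x\in B$,
\begin{equation}\label{eq:pair}
 |g(x)|\lesssim\bar g(x),\qquad|g^*(x)-g(x)|\lesssim\rho\bar g(x),\qquad\int_BM(x,z)^2\bar g(z)^2P(\mathrm dz)\lesssim n\rho^2\bar g(x)^2 .
\end{equation}
Also, since $\|1/s\|_2^2\lesssim\ell$ and $m^2\lesssim n\ell$,
\begin{equation}\label{eq:diag}
 n^{-1}P(|\eps|\bar g\,m/s)\lesssim\ell n^{-1/2}\|\eps\bar g\|_2 .
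\end{equation}
Let $\Omega^i$ and $g^i$ be the analogues of $\Omega$ and $g^*$ with $\delta_i$ deleted, and set $g^i=g$ outside $\Omega^i$. Define $\Omega^{ij}$ and $g^{ij}$ likewise. For $u\in V$ we have $\nu\{(g^*-g^i)u\}=-\delta_i(g^iu)$ on $\Omega\cap\Omega^i$, and so
\begin{equation}\label{eq:resolvent}
 g^*(x)-g^i(x)=-\delta_i\{K_\nu(x,\cdot)g^i\}.
\end{equation}
A similar identity holds for $g^i-g^{ij}$ on $\Omega^i\cap\Omega^{ij}$. Outside that event, $|g^i-g^{ij}|\lesssim\bar g$ on $B$. By \eqref{eq:pair},
\begin{equation}\label{eq:second}
 \expec\{g^i(x)-g^{ij}(x)\}^2\lesssim n^{-1}\rho^2\bar g(x)^2,\qquad x\in B .
\end{equation}

By \eqref{eq:normal},
\[
 P(\psi g)-\Delta(\eps g)=\sum_i\xi_i+\sum_i\delta_i\{\eps(g^*-g^i)\},\qquad\xi_i=\delta_i\{\eps(g^i-g)\}.
\]
For $j\ne i$, put $\xi_i^j=\delta_i\{\eps(g^{ij}-g)\}$. This variable does not depend on $X_j$, and both $\xi_i$ and $\xi_i^j$ have mean zero given all points other than $X_i$. Therefore
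\[
 \expec(\xi_i\xi_j)=\expec\{(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\}\le\expec(\xi_i-\xi_i^j)^2\lesssim n^{-3}\rho^2\|\eps\bar g\|_2^2
\]
by \eqref{eq:second}. Since $\expec\xi_i^2\lesssim n^{-2}\rho^2\|\eps\bar g\|_2^2$, the first sum has second moment $O(n^{-1}\rho^2\|\eps\bar g\|_2^2)$.

By \eqref{eq:resolvent}, the $i$th term of the second sum equals, on $\Omega\cap\Omega^i$,
\[
 -\iint\eps(x)K_\nu(x,z)g^i(z)\,\delta_i(\mathrm dx)\,\delta_i(\mathrm dz).
\]
Split each $\delta_i$ into its atom and its continuous part. The product of the atoms contributes
\[
 -n^{-2}(\eps qg\1_B)(X_i)+O\{n^{-2}\rho\,(|\eps|\bar g\,m/s)(X_i)\},
\]
and the remainders are summed by \eqref{eq:diag}. Each of the three other products has expected absolute value at most a multiple of
\[
 n^{-2}\iint_{B\times B}|\eps(x)|M(x,z)\bar g(z)P(\mathrm dx)P(\mathrm dz)\lesssim n^{-3/2}\rho\|\eps\bar g\|_2 ,
\]
by \eqref{eq:pair}. The events $\Omega\setminus\Omega^i$ contribute a negligible amount: there $|g^*-g^i|\lesssim\bar g$ on $B$, and the complement of $\Omega^i$ is independent of $X_i$ and has probability at most $e^{-c\ell^2}$. This proves \eqref{eq:loo}. The last assertion follows from \eqref{eq:loo}, \eqref{eq:diag} and $\expec\Delta(\eps g)^2\le\|\eps g\|_2^2/n$.
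\end{proof}

\begin{lemma}\label{lem:psi}
We have
\begin{align}
 P(\psi)&=P_n(\eps)+\op(\sigma/\sqrt n)+\Op(n^{-1+C\eta}\tau),\label{eq:psi-mean}\\
 \nu(\psi^2)&=\Op\{P(q\eps^2\1_B)/n\}=\op(\sigma^2).\label{eq:psi-norm}
\end{align}
If $E=E_1$, then also
\begin{equation}\label{eq:psi-edge}
 P(|\eps|\1_{E_3})\lesssim n^{-1+C\eta}\tau,\qquad\sup_{E_3}|\psi|=\Op(n^{C\eta}\tau).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, $\nu(\psi^2)=\Delta(\eps\psi)\le\|\psi\|_2\{\sum_{j=0}^m\Delta(\eps\varphi_j)^2\}^{1/2}$. The sum has expectation at most $P(q\eps^2\1_B)/n\lesssim\rho^3\sigma^2$, and $\|\psi\|_2^2\le2\nu(\psi^2)$. This proves \eqref{eq:psi-norm}.

Let $E=E_1$, so that $s\lesssim n^{3\eta-1/2}$ on $E_3$. The first part of \eqref{eq:psi-edge} follows from $P(|\eps|\1_{E_3})^2\le m\tau^2P(s^3\1_{E_3})$. Next, $s(z)\le ms(x)(|\theta-\vartheta|+1/m)$, so that $M(x,z)\le ms(x)^{1/2}s(z)^{-3/2}$. Lemma~\ref{lem:loo} with $g=K(x,\cdot)$ gives
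\begin{equation}\label{eq:psi-point}
 \expec[\1_\Omega|\psi(x)|]\lesssim\ell^{3/2}\tau\{ms(x)\}^{1/2}.
\end{equation}
A trigonometric polynomial $T$ of degree at most $m$ equals its convolution with $m\Phi(m\,\cdot)$, where $\Phi$ is a Schwartz function whose Fourier transform is one on $[-1,1]$. Hence, for all fixed $j\ge0$ and $a>1$,
\begin{equation}\label{eq:local}
 |T^{(j)}(\theta)|\lesssim m^{j+1}\int_{\mathbb R}(1+m|\theta-\vartheta|)^{-a}|T(\vartheta)|\diff\vartheta .
\end{equation}
Apply this to $T=\psi\circ\cos$ with $j=0$ and $a=2$. Take the supremum over $E_3$ inside the integral, and then take expectations using \eqref{eq:psi-point}. This proves the second part of \eqref{eq:psi-edge}.

For \eqref{eq:psi-mean}, apply \eqref{eq:loo} with $g=1$. The difference $P_n(\eps)-\Delta(\eps)$ is $\Op\{P(|\eps|\1_E)\}$. The variable $n^{-1}P_n(\eps q\1_B)$ has standard deviation $O(\rho^3\sigma/\sqrt n)$, so it remains to bound its mean. If $E=\emptyset$, then $|P(\eps q)|\lesssim\sigma m\sqrt\ell=o(\sigma\sqrt n)$.

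If $E=E_1$, let $\tilde q$ be the continuous function that equals $q$ on $B$ and is constant on each component of $E$. As $0\le\tilde q\le n$, replacing $q\1_B$ by $\tilde q$ changes the mean by at most $P(|\eps|\1_E)$. Bessel's inequality for the derivatives of the Legendre polynomials and Lemma~\ref{lem:legendre} give
\[
 \sum_{j>m}P(\tilde q\varphi_j)^2\le m^{-2}P\{(1-x^2)(\tilde q')^2\}\lesssim\int_B(\sin\theta)^{-4}P(\mathrm dx)\lesssim n^{1-2\eta}.
\]
Since $\eps$ is orthogonal to $V$, we get $|P(\eps\tilde q)|\lesssim\sigma n^{1/2-\eta}$, as required.
\end{proof}

\subsection{Restoring the boundary layer}

We now pass from $\nu$ to $P_n$. The following lemma localizes a polynomial near an endpoint without raising its degree.

\begin{lemma}\label{lem:cutoff}
Let $E=E_1$. On the event \eqref{eq:extra}, for large $n$, every $g\in V$ admits $g_+\in V$ such that
\[
 \begin{cases}
 |g_+-g\1_{(0,1]}|\le n^{-5}|g|_n&\text{on }E_1,\\
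 |g_+|\lesssim n^\eta|g|_n&\text{on }E_3\setminus E_1,\\
 |g_+|\le n^{-5}|g|_n&\text{on }S\setminus E_3 .
 \end{cases}
\]
There is also $g_-\in V$ with the same properties, with $[-1,0)$ in place of $(0,1]$.
\end{lemma}

\begin{proof}
Assume that $|g|_n=1$, and put $T=g\circ\cos$, $\beta=n^{1/2-2\eta}$ and $\gamma=\beta/m=o(1)$. Fix a large integer $J$, depending on $\eta$ and $\kappa$. Let $\chi$ be a real, even Schwartz function with Fourier transform supported in $[-1,1]$ and $\chi(t)=1+O(|t|^J)$. Define on $\mathbb R$
\[
 G(\theta)=\chi(\beta\theta)\sum_{j<J}\frac{(\gamma\theta)^j}{j!}\,T^{(j)}\bigl((1-\gamma)\theta\bigr).
\]
This is an even Schwartz function. Its Fourier transform is supported in $[-m,m]$, since $(1-\gamma)m+\beta=m$. Hence $\sum_{i\in\mathbb Z}G(\theta+2\pi i)=g_+(\cos\theta)$ for some $g_+\in V$.

Bernstein's inequality for trigonometric polynomials and \eqref{eq:extra} give $\|T^{(j)}\|_\infty\le m^jn^{\kappa/2+\eta}$. So $|G(\theta)|\lesssim n^{\kappa/2+\eta}(1+\beta|\theta|)^{-a}$ for every $a$. This proves the third bound, and the first two near $x=-1$. It also shows that the terms with $i\ne0$ sum to $o(n^{-5})$ on $[0,\pi]$.

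On the component of $E_1$ at $x=1$, we have $\beta\theta\lesssim n^{-\eta}$. Taylor's formula at $(1-\gamma)\theta$ gives $|G-T|\lesssim n^{-J\eta+\kappa/2+\eta}$ there, which is $o(n^{-5})$ for large $J$.

On the adjacent component of $E_3\setminus E_1$, the distance from $(1-\gamma)\theta$ to $\{\vartheta:|\sin\vartheta|<\ell/\sqrt n\}$ is at least a multiple of $n^{\eta/2}/m$. By \eqref{eq:extra} and \eqref{eq:local} with $a$ large, $|T^{(j)}((1-\gamma)\theta)|\lesssim m^jn^\eta$. Since $t^j\chi(t)$ is bounded, $|G|\lesssim n^\eta$ there. The polynomial $g_-$ is obtained by reflection.
\end{proof}

Let $\hat\eps\in V$ be the ordinary least squares fit of $\eps$. Put $r=\eps-\psi$ and $u=\hat\eps-\psi$. For all $g\in V$, we have $\nu(rg)=0$ and $P_n(ug)=P_n(rg)$. If $E=\emptyset$, then $u=0$.

\begin{lemma}\label{lem:correction}
If $E=E_1$, then
\[
 \sup_{g\in V,\,|g|_n\le1}|P_n(ug)|=\Op(n^{-1+C\eta}\tau),\quad P_n(u^2)=\Op(n^{-1+C\eta}\tau^2),\quad P(u)=\Op(n^{\kappa/2-1+C\eta}\tau).
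\]
\end{lemma}

\begin{proof}
Let $|g|_n\le1$ and $\tilde g=g_++g_-$. Since $\nu(rg)=\nu(r\tilde g)=0$,
\[
 P_n(ug)=P_n(r\tilde g)+(P_n-P)\{r(g-\tilde g)\1_E\}.
\]
By Lemma~\ref{lem:cutoff}, this is bounded by a multiple of $n^\eta P_n(|r|\1_{E_3})+n^{-5}(P_n+P)(|r|)$. The first term is $\Op(n^{-1+C\eta}\tau)$ by \eqref{eq:psi-edge}. The second is of smaller order, because $\|\psi\|_\infty\le(m+1)\|\psi\|_2=\Op(m\sigma)$ and $\sigma\lesssim\sqrt m\,\tau$. This proves the first bound.

Apply it to $g=u/|u|_n$, if $u\ne0$, and use $|u|_n^2\le nP_n(u^2)$. We get $|u|_n=\Op(n^{C\eta}\tau)$ and the second bound. Finally,
\[
 P(u)=\nu(\varphi_0^*u)=P_n(\varphi_0^*u)-(P_n-P)(\varphi_0^*u\1_E).
\]
Here $\|\varphi_0^*\|_\infty\lesssim\ell^3$, $(P_n+P)(E)=\Op(n^{2\eta-1})$, and $\|u\|_\infty\le n^{\kappa/2+\eta}|u|_n$ by \eqref{eq:extra}. The third bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
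We have $\hat\mu_n-\mu_n=P(\hat\eps)=P(\psi)+P(u)$. Since $\tau=m\sigma\sqrt b$ and $\eta$ is arbitrarily small, \eqref{eq:exp-mu} follows from \eqref{eq:psi-mean} and Lemma~\ref{lem:correction}.

Next, $P_n(\psi^2)\le\nu(\psi^2)+P_n(\psi^2\1_E)$. Lemmas~\ref{lem:psi} and~\ref{lem:correction} therefore give
\begin{equation}\label{eq:fit}
 P_n(\hat\eps^2)=\Op\{P(q\eps^2\1_B)/n+n^{-1+C\eta}\tau^2\}.
\end{equation}
The first term in braces is $o(\sigma^2)$. As $\hat\sigma_n^2=P_n(\eps^2)-P_n(\hat\eps^2)$, we obtain \eqref{eq:exp-sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By passing to subsequences, assume Condition~\ref{cond:degree} with $\kappa<1-2/p$. By \eqref{eq:holder}, $m^2b/n\le n^{-1+2/p+o(1)}$. For small $\eta$, the remainders in Theorem~\ref{thm:expansion} are thus $\op(1)$. Under \eqref{eq:lind}, the Lindeberg--Feller theorem gives $\sqrt nP_n(\eps)/\sigma\dto\mathcal N(0,1)$, and the law of large numbers in \cite[Proposition~1]{PS} gives $P_n(\eps^2)/\sigma^2\to1$ in probability.
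\end{proof}

\subsection{Lower bounds}
\label{ss:lower}

Let $\kappa>0$, so that $E=E_1$. Let $Q$ be $\varphi_m$ minus its least squares fit in $V_{m-1}$. It is an orthogonal polynomial of degree $m$ for $P_n$, with positive leading coefficient. Its zeros are simple and lie strictly inside the range of the sample, and any two of them are separated by a sample point \cite[Theorems~3.3.1 and~3.41.2]{Sz}. In particular, $Q(1)>0$.

With high probability,
\begin{equation}\label{eq:harm}
 P_n\{1/(1-x)\}\le\ell^2 .
\end{equation}
Indeed, all sample points are below $1-n^{-2}$ with high probability, and the integral of $1/(1-x)$ up to that point is $O(\ell)$.

\begin{lemma}\label{lem:Q}
We have $P_n(Q^2)=1+\op(1)$, $|Q|_n\le n^{1/4+\op(1)}$, and $Q(1)\ge n^{1/4+\kappa/2-\op(1)}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:fit} in degree $m-1$ to $\eps=\varphi_m$. Lemma~\ref{lem:legendre} gives $\tau^2\lesssim m$ and $P(q\eps^2)\lesssim m\ell$. As $\eta$ is arbitrary,
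\begin{equation}\label{eq:Qclose}
 P_n\{(Q-\varphi_m)^2\}\le n^{-1/2+\op(1)}.
\end{equation}
Since $\varphi_m^2\le2m+1$, and so $P_n(\varphi_m^2)$ has variance $O(m/n)$, the first two assertions follow.

For $1/m\le\theta\le\pi/2$, we have \cite[Theorem~8.21.13]{Sz}
\[
 L_m(\cos\theta)=\Bigl(\frac2{\pi m\sin\theta}\Bigr)^{1/2}\Bigl[\cos\{(m+\tfrac12)\theta-\tfrac\pi4\}+O\Bigl(\frac1{m\theta}\Bigr)\Bigr].
\]
So, with $E^+=E_1\cap(0,1]$, the mean of $P_n(\varphi_m^2\1_{E^+})$ is of order $n^{\eta-1/2}$. Its variance is at most $(2m+1)/n$ times its mean. By Chebyshev's inequality and \eqref{eq:Qclose}, $P_n(Q^2\1_{E^+})\gtrsim n^{\eta-1/2}$ with high probability. On $E^+$ we have $1-x\le n^{2\eta-1}$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:Qmass}
 P_n\{Q^2/(1-x)\}\ge n^{1/2-\op(1)}.
\end{equation}

Take $\omega$ from Lemma~\ref{lem:extra}(b) with $k=m$. The polynomial $\{Q(1)\omega-\omega(1)Q\}/(1-x)$ lies in $V_{m-1}$, and is therefore orthogonal to $Q$ under $P_n$. By the Cauchy--Schwarz inequality,
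\[
 \omega(1)^2P_n\{Q^2/(1-x)\}\le Q(1)^2P_n\{\omega^2/(1-x)\}.
\]
Now use \eqref{eq:harm}, \eqref{eq:Qmass} and the properties of $\omega$.
\end{proof}

\begin{proof}[Proof of the assertion in Remark~\ref{rem:gram}]
By Lemmas~\ref{lem:cutoff} and~\ref{lem:Q}, $P_n(Q_+^2)=\Op(n^{-1/2+C\eta})$. On the other hand, $P(Q_+^2)\ge Q_+(1)^2/(m+1)^2\ge n^{\kappa-1/2-\op(1)}$. The smallest eigenvalue is at most $P_n(Q_+^2)/P(Q_+^2)$, and $\eta$ is arbitrary.
\end{proof}

The polynomial $Q$ oscillates near both endpoints, so a large value of $Q(1)$ does not yet give a large integral. Cancellation is ruled out by the randomness of the gap between the sample and the endpoint.

\begin{lemma}\label{lem:integral}
We have $|P(Q)|\ge n^{\kappa/2-3/4-\op(1)}$. If $16\eta<\kappa$, the same bound holds for $|P(Q_+)|$.
\end{lemma}

\begin{proof}
Let $X_*=\max_iX_i$ and use the coordinate $t=(x+1)/(X_*+1)$. The interval $S$ becomes $[0,\zeta]$, where $\zeta=2/(X_*+1)$. The rescaled sample, whose maximum is one, is independent of $\zeta$, and $\zeta$ has density $n\zeta^{-n-1}\le n$ on $[1,\infty)$. In this coordinate, $Q$ is a positive multiple of a monic polynomial $Q_0$ that depends only on the rescaled sample.

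For a nonrandom $c\in[0,1)$, let $I(t)=\int_c^tQ_0$. This function is strictly increasing on $[1,\infty)$. It thus has at most one zero $t_0$ there, determined by the rescaled sample.

Put $d=1/(n\ell^3)$. The $j$th largest zero of $Q$ is below the $j$th largest sample point. On the event \eqref{eq:harm}, the zeros $t_j$ of $Q_0$ therefore satisfy $\sum_j(\zeta-t_j)^{-1}\le2n\ell^2$, and moreover $\zeta-1\ge1/(2n\ell^2)>d$. For $|t-\zeta|\le d$, it follows that
\[
 \frac{Q_0(t)}{Q_0(\zeta)}\ge\prod_j\Bigl(1-\frac d{\zeta-t_j}\Bigr)\ge1-\frac2\ell\ge\frac12 .
\]
If in addition $|I(\zeta)|<dQ_0(\zeta)/2$, then $I$ changes sign on $[\zeta-d,\zeta+d]$, so that $t_0$ exists and $|\zeta-t_0|\le d$. Given the rescaled sample, this has probability at most $2nd=o(1)$. Hence, with $x_c=c(X_*+1)-1$, we have with high probability
\[
 |P(Q\1_{[x_c,1]})|=\frac{Q(1)|I(\zeta)|}{\zeta\,Q_0(\zeta)}\ge\frac{Q(1)}{4n\ell^3}\ge n^{\kappa/2-3/4-\op(1)}.
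\]

The choice $c=0$ gives the first assertion. For the second, take $c=1-n^{\eta-1}$. With high probability, $x_c\in E_1$ and $(1-x_c^2)^{1/2}\ge\ell/\sqrt n$. By \eqref{eq:extra} and Lemma~\ref{lem:cutoff},
\[
 |P(Q_+)-P(Q\1_{[x_c,1]})|\lesssim n^\eta P(E_3)|Q|_n=\Op(n^{-3/4+8\eta}),
\]
which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The rule is also exact in degree $\min(m_n,\lfloor\sqrt{\kappa n\ell}\rfloor)$, which satisfies Condition~\ref{cond:degree}. Construct $Q_+$ in this degree, with $16\eta<\kappa$. From $\sum_iw_{n,i}Q_+(X_i)=P(Q_+)$ and Lemmas~\ref{lem:cutoff}, \ref{lem:Q} and~\ref{lem:integral}, we get with high probability
\[
 n^{\kappa/2-1-\eta}\lesssim n^\eta\sum_{i:X_i\in E_3}|w_{n,i}|+n^{-5}\sum_{i=1}^n|w_{n,i}| .
\]
The first sum has $\Op(n^{6\eta})$ terms. Put $H=1+P(E_3)^{-1/p}\1_{E_3}$, so that $H\ge1$ and $\|H\|_p\le2$. Whichever of the two sums dominates, we have with high probability
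\[
 W:=\max_i|w_{n,i}|H(X_i)\ge n^{\kappa/2-1+1/p-C\eta}.
\]
This holds for every small fixed $\eta$, and hence for some sequence $\eta=\eta_n$ that tends to zero slowly enough. Use that sequence to define $H$.

Partition $S$ into finitely many intervals $I$ of length at most $n^{-3}$, on each of which $H$ is constant. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let the variables $Z_I$ be uniform on $[1,2]$ and independent of each other and of the sample. Put
\[
 f=H\sum_IZ_Ih_I .
\]
Then $P(f)=0$, $|f|\ge1$ and $\|f\|_p\le4$. Since $f$ has integral zero on each $I$, a sufficiently fine partition makes its projection on $V_{m_n}$ at most $1/2$ in uniform norm, whatever the values of the $Z_I$. Then $1/2\le\sigma\le4$ and $\|\eps\|_p\le9/2\le9\sigma$.

With high probability, the sample points fall in distinct intervals. Given such a sample, $\sum_iw_{n,i}f(X_i)$ is a sum of independent variables, one of which is uniform on an interval of length $W$. Its absolute value is therefore at least $W/\ell$ with probability at least $1-2/\ell$. By Fubini's theorem, we can fix the values of the $Z_I$ for each $n$ in such a way that the error is at least $n^{\kappa/2-1+1/p-o(1)}$ with high probability. This proves \eqref{eq:lower}. The statement on coverage follows from $\hat\sigma_n^2\le P_n(\eps^2)=\Op(\sigma^2)$.
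\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) The difference $\hat f_m-\hat f_{m-1}$ is orthogonal to $V_{m-1}$ under $P_n$, and $P(\varphi_mQ)=1$. Hence $\hat f_m-\hat f_{m-1}=\hat aQ$, where
\[
 \hat a=P(\varphi_m\hat f_m)=a(m)+P(\varphi_m\psi)+P(\varphi_mu).
\]
By Jensen's inequality, $P(\eps^2/s)\le m\sigma^2b^{1/3}$. Lemma~\ref{lem:loo} then gives $P(\varphi_m\psi)=\Op(n^{-1/4+\eta}\sigma b^{1/6})$. As $u-P(\varphi_mu)Q\in V_{m-1}$, Lemmas~\ref{lem:correction} and~\ref{lem:Q} give
\[
 P(\varphi_mu)=P_n(uQ)/P_n(Q^2)=\Op(n^{-1/4+C\eta}\sigma b^{1/2}).
\]
We have $b=O(m^{-\delta})$ and $|a(m)|\ge\sigma n^{-1/4-o(1)}$. Taking $\eta$ small, we find $\hat a=a(m)\{1+\op(1)\}$. Since $\hat\mu_{n,m}-\hat\mu_{n,m-1}=\hat aP(Q)$, the assertion follows from Lemma~\ref{lem:integral}.

(ii) We have $\sigma(m)^2/\sigma(m-1)^2=1-a(m)^2/\sigma(m-1)^2$ and $0<\sigma(m)\to0$. The series $\sum_ma(m)^2/\sigma(m-1)^2$ therefore diverges, and infinitely many $m$ satisfy
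\[
 a(m)^2\ge\frac{\sigma(m-1)^2}{m\log^2m}.
\]
To these degrees, assign increasing sample sizes $n$ with $m^2\sim\kappa n\log n$. Along this subsequence, (i) gives
\[
 \frac{\sqrt n}{\sigma(m-1)}|\hat\mu_{n,m}-\hat\mu_{n,m-1}|\ge n^{(\kappa-1)/2-\op(1)}.
\]
Recall that $\sigma(m)\le\sigma(m-1)$. For each large $n$ in the subsequence, one of the two degrees $m-1$ and $m$ thus has a standardized error of absolute value at least $n^{(\kappa-1)/4}$ with probability at least $1/3$. Let $m_n$ be that degree. For the remaining large $n$, put $m_n=\lfloor\sqrt{\kappa n\log n}\rfloor$.
\end{proof}

\end{document}
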